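# Mondrian Confidence Machine without Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondrian Confidence Machine (MCM) is known to be type-wise well-calibrated when each type is a rectangle: a set of trials times a set of examples. We determine how far this condition can be relaxed and what is lost when it is dropped. The examples are i.i.d., the taxonomy is finite and fixed in advance, and the strangeness measure is arbitrary. All MCMs over a taxonomy are calibrated under all distributions, to within $o(N)$ errors in $N$ trials, if and only if the taxonomy is "almost rectangular", a condition on $2\times2$ subtables. For unrestricted taxonomies a square-root law holds. With $m\ge2$ types and significance level $\delta\le(m-1)/(m+\sqrt m)^2$, the largest possible limiting frequency of errors is exactly $\sqrt{(m-1)\delta}$. We also find the exact value for larger $\delta$, and within a type of given positive frequency. When the frequency of errors has no limit, its upper limit is still at most $\sqrt{m\delta}$.

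## 1 Introduction

We consider on-line prediction with confidence when the examples are divided into types. MCM, introduced by Vovk, Lindsay, Nouretdinov and Gammerman [12], compares each new example with the earlier examples that received the same type. The type may depend both on the example and on the trial at which it arrives. The calibration theorem of [12] restricts this dependence: each type must be a product of a set of trials and a set of examples. This restriction gives the algorithm its name, and it is kept in [11]. It is violated as soon as the boundary between two types is moved while the old examples keep their recorded types.

Two questions arise.

- For which taxonomies does calibration survive? We give a necessary and sufficient condition for calibration to within $o(N)$ errors (Theorem 3).
- How many errors can be made when it does not? We find the worst limiting frequency of errors exactly, both within a type of positive frequency and overall (Theorems 1 and 2). At level 1% the overall frequency can be 10% with two types and 30% with ten types, and no more.

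These results assume i.i.d. examples and a taxonomy chosen before the data are seen. They need no stability of the strangeness measure, which may change with the trial and may use the whole sequence of types.

Earlier results give much less for these questions. The theorem of [12] and a union bound yield an error frequency of order $1/\log(1/\delta)$ (§4.3). The main bound of Barber, Candès, Ramdas and Tibshirani [2] for non-exchangeable data adds to $\delta$ an average of total variation distances, which does not decrease with $\delta$. Other work changes the algorithm: it reweights the examples [9], handles overlapping groups that do not move [1], or selects the comparison set afresh at each trial. For the last approach see Sale and Ramdas [8], who also give counterexamples to several selection strategies. We leave the algorithm unchanged. In this respect our model is the criterion of calibration under limited feedback due to Nouretdinov and Vovk [7].

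The difficulty in the upper bounds is that a strangeness measure sees all the examples and might work out which of them is new. Theorem 4 shows that in the long run it does no better than a likelihood-ratio test applied to each example separately. Comparisons of this kind go back to Hannan and Robbins [4] and have been sharpened by Han and Niles-Weed [3] and Liang and Han [6]. The bound for decision rules in [3, Corollary 1.7] requires a family of finite $\chi^2$ diameter. Our distributions may be mutually singular, and we use averaging over trials instead.

The results are stated in §3, the extremal taxonomies are constructed in §5, and the remaining proofs are in the appendices.

## 2 Taxonomies and confidence machines

The *examples* $z_n=(x_n,y_n)$, $n=1,2,\dots$, are drawn independently from a probability distribution $P$ on a measurable space $\mathbf Z$. By a *taxonomy* we mean any measurable function
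$$\kappa:\mathbb N\times\mathbf Z\to K,$$
where $K$ is a finite set of $m$ *types*. It is *rectangular* if every $\kappa^{-1}(k)$ is a Cartesian product. The type of the $n$th example is $k_n:=\kappa(n,z_n)$, and it is never revised.

Let $\sigma_n$ consist of the sequence $k_1,\dots,k_n$ and, for each type, the multiset of the examples of that type among $z_1,\dots,z_n$. (Measurable functions of a multiset are symmetric measurable functions of its elements.) A *Mondrian strangeness measure* is a sequence of measurable real functions $A_n$. At trial $n$ it gives the values $\alpha_i:=A_n(\sigma_n,k_i,z_i)$, $i\le n$, and the p-value
$$p_n:=\frac{\#\{i\le n:k_i=k_n,\ \alpha_i>\alpha_n\}+\tau_n\#\{i\le n:k_i=k_n,\ \alpha_i=\alpha_n\}}{\#\{i\le n:k_i=k_n\}}.$$
The $\tau_n$ are uniform on $[0,1]$ and independent of each other and of the data.

Given significance levels $\delta_k\in(0,1)$, the *MCM* tries each label in the role of $y_n$ and outputs those for which $p_n>\delta_{k_n}$. Its error indicator is therefore $e_n:=\mathbf 1\{p_n\le\delta_{k_n}\}$, computed with the true label. Put
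$$\operatorname{Num}_N^k:=\sum_{n\le N}\mathbf 1\{k_n=k\},\qquad \operatorname{Err}_N^k:=\sum_{n\le N}e_n\mathbf 1\{k_n=k\},\qquad \operatorname{Err}_N:=\sum_{n\le N}e_n .$$

For rectangular $\kappa$, Theorem 1 of [12] says that $e_n=1$ with probability $\delta_{k_n}$ given $k_1,e_1,\dots,k_{n-1},e_{n-1},k_n$.

## 3 The square-root law and the criterion of calibration

We begin with a single type. For $\delta\in(0,1)$ and $\pi\in(0,1]$ define
$$G(\delta,\pi):=\min\left\{1,\ \frac\delta2+\sqrt{\frac{\delta^2}4+\delta\,\frac{1-\pi}{\pi}}\right\}.$$

**Theorem 1** *Let $\kappa$, $P$ and $k$ be such that $\operatorname{Num}^k_N/N\to\pi>0$ almost surely. Every MCM with $\delta_k=\delta$ satisfies, almost surely,*
$$\liminf_{N\to\infty}\frac{\operatorname{Err}^k_N}{\operatorname{Num}^k_N}\le G(\delta,\pi),\qquad \limsup_{N\to\infty}\frac{\operatorname{Err}^k_N}{\operatorname{Num}^k_N}\le\sqrt{\delta/\pi}.$$
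*For all $\delta$ and $\pi$ there are $\mathbf Z$, $P$, a taxonomy with a type $k$ of limiting frequency $\pi$, and an MCM for which this ratio converges to $G(\delta,\pi)$ almost surely.*

For example, at level 5% a type that takes half of the trials can have 25% of errors, and a type that takes a twentieth of them can have 100%.

The types cannot all be this bad at once. For $m\ge2$ put $\delta_*:=(m-1)/(m+\sqrt m)^2$ and
$$F_m(\delta):=\begin{cases}\sqrt{(m-1)\delta}&\text{if }\delta\le\delta_*,\\[2pt] 1-\tfrac12(1+m^{-1/2})(1-m\delta)&\text{if }\delta_*\le\delta\le1/m,\\[2pt] 1&\text{if }\delta\ge1/m.\end{cases}$$

**Theorem 2** *For every taxonomy with $m\ge2$ types, every $P$ and every MCM with all levels equal to $\delta$, almost surely,*
$$\liminf_{N\to\infty}\frac{\operatorname{Err}_N}{N}\le F_m(\delta),\qquad \limsup_{N\to\infty}\frac{\operatorname{Err}_N}{N}\le\sqrt{m\delta}.$$
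*For all $m\ge 2$ and $\delta$ there are $\mathbf Z$, $P$, a taxonomy with $m$ types and an MCM for which $\operatorname{Err}_N/N\to F_m(\delta)$ almost surely.*

Thus the level $\epsilon^2/m$ guarantees a long-run error frequency of at most $\epsilon$ for all taxonomies with $m$ types. For $\epsilon\le1-m^{-1/2}$, no level above $\epsilon^2/(m-1)$ does.

Next we describe the harmless taxonomies. Given a type $k$ and two examples $z,z'$, call a pair of trials $i<n$ *bad* if
$$\kappa^{-1}(k)\cap\bigl(\{i,n\}\times\{z,z'\}\bigr)$$
is not a Cartesian product. A taxonomy is rectangular exactly when there are no bad pairs. We call it *almost rectangular* if, for each fixed $k,z,z'$, the number of bad pairs $i<n\le N$ is $o(N^2)$. No uniformity in $z,z'$ is required.

**Theorem 3** *The following properties of a taxonomy are equivalent.*

*(a) It is almost rectangular.*

*(b) For every $P$, every MCM, all significance levels and every type $k$, we have $\operatorname{Err}^k_N=\delta_k\operatorname{Num}^k_N+o(N)$ almost surely.*

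*(c) There is $\delta\in(0,1)$ such that, for every $P$ uniform on two examples, every MCM with all levels equal to $\delta$ satisfies $\limsup_N\operatorname{Err}_N/N\le\delta$ almost surely.*

For types of positive lower frequency, (b) is the precise type-wise calibration of [12]. It says nothing about types of frequency zero.

All three theorems follow from a formula for the worst-case number of errors, which we state in a slightly wider model. The pairs $(k_n,z_n)$ are independent, and for some probability distribution $P$ and constant $C\ge1$,
$$\Pr(k_n=k,\ z_n\in dz)=q^k_n(z)\,P(dz),\qquad 0\le q^k_n\le C.\tag{1}$$
The model of §2 is the case $q^k_n(z)=\mathbf 1\{\kappa(n,z)=k\}$, $C=1$.

We omit the superscript $k$ when the type is fixed. Put
$$\pi_n:=\int q_n\,dP,\qquad S_n:=\sum_{i\le n}q_i,\qquad \Pi_n:=\sum_{i\le n}\pi_i,\qquad L_n:=q_n/S_n$$
(with $0/0:=0$), and
$$\begin{aligned}\beta_n(\delta)&:=\max\left\{\int fq_n\,dP:\ 0\le f\le1,\ \int fS_n\,dP\le\delta\Pi_n\right\}\\ &\ =\min_{\lambda\ge0}\left\{\lambda\delta\Pi_n+\int(q_n-\lambda S_n)^+dP\right\}.\end{aligned}\tag{2}$$
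This equality is the Neyman–Pearson lemma [5, §3.2]. The inequality "$\le$" holds for each $\lambda$ because $fq_n\le\lambda fS_n+(q_n-\lambda S_n)^+$. Equality holds when $\lambda$ is an upper $\delta$-quantile of $L_n$ under $S_nP/\Pi_n$ and $f$ is the test of size $\delta$ that thresholds $L_n$ at $\lambda$.

**Theorem 4** *Assume (1).*

*(i) For every MCM and every type $k$, almost surely,*
$$\operatorname{Err}^k_N\le\sum_{n\le N}\beta^k_n(\delta_k)+o(N).$$

*(ii) For the strangeness measure $\alpha_i:=L^{k_i}_n(z_i)$, equality holds almost surely, for every type and every choice of levels.*

## 4 Special cases

### 4.1 A moving boundary

Let $\mathbf Z=\mathbb R\times\mathbf Y$ and $\kappa(n,(x,y)):=\mathbf 1\{x>t_n\}$. If $t_n$ is strictly monotone, the types cannot be cut into finitely many rectangles. However, each example changes its type at most once, so there are only $O(N)$ bad pairs for given $k,z,z'$. Property (b) of Theorem 3 holds, however quickly the boundary moves.

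If $t_n$ alternates between two values, take one object between them and one above both. For type 1, every pair of trials of opposite parity is then bad, and (b) fails.

### 4.2 Transductive Confidence Machine under drift

An MCM with one type is a Transductive Confidence Machine (TCM), now usually called a full conformal predictor. Model (1) then describes independent examples with a changing distribution.

**Corollary 1** *Let the examples be independent, with densities at most $C$ with respect to one probability distribution. Every TCM at level $\delta$ satisfies $\limsup_N\operatorname{Err}_N/N\le\sqrt{C\delta}$ almost surely. For each integer $C\ge2$ there are such examples and a TCM with $\operatorname{Err}_N/N\to F_C(\delta)$ almost surely.*

The densities may vanish and may change abruptly at every trial. Unlike the total variation bound of [2], this bound tends to zero with $\delta$. It concerns the long run, whereas [2] bounds the probability of error at each trial.

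### 4.3 Types that depend on the past

Suppose the type of an example may also depend on the earlier examples, and all levels equal $\delta$. Each fixed sequence in $K^N$ defines a rectangular taxonomy, under which the errors are independent with probability $\delta$ [12]. A union bound over these sequences and over the sets of erroneous trials gives $\Pr(\operatorname{Err}_N\ge\epsilon N)\le(2m)^N\delta^{\epsilon N}$. Hence, almost surely,
$$\limsup_N\operatorname{Err}_N/N\le\frac{\log(2m)}{\log(1/\delta)}.$$

In this setting the order $1/\log(1/\delta)$ is attained with three types. Let $\ell$ be the least integer with $2^{-\ell}<\delta$, and let the examples be uniform on the residues modulo $2^\ell$. Give every $(\ell+1)$th trial type 0. Use types 1 and 2 in the $\ell$ trials before it to write in binary the sum of all earlier examples of type 0.

At a trial of type 0, the strangeness measure subtracts this number from the sum of the current multiset of type 0, and so recovers $z_n$. With $\alpha_i:=\mathbf 1\{z_i=z_n\}$ the p-value is at most $2^{-\ell}+o(1)$. Eventually every trial of type 0 is an error, and $\liminf_N\operatorname{Err}_N/N\ge1/(\ell+1)$. So the square-root law needs the taxonomy to be fixed in advance.

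## 5 Extremal taxonomies

### 5.1 A small example

Let $(x,y)$ be uniform on $\{0,\dots,9\}\times\{0,1\}$. The type of $(x,y)$ is $1-y$ at the trials $n\equiv x\pmod{10}$, and $y$ at all other trials. At trial $n$ put $\alpha_i:=1$ if $k_i\ne y_i$ and $x_i\equiv n\pmod{10}$, and $\alpha_i:=0$ otherwise.

An old example needs two coincidences to be strange, so asymptotically 1% of each type is strange. For the new example the two conditions are the same, so it is strange with probability 10%. By the argument of Proposition 1 below, the limiting frequency of errors at level 1% is $10\%=F_2(0.01)$.

### 5.2 The general construction

Let an example be a sequence $z=(v,\xi_1,\xi_2,\dots)$, regarded as a label with a trivial object. The component $v$ takes finitely many values. Given $v$, the $\xi_n\in K$ are i.i.d. with distribution $r_v$. Define $\kappa(n,z):=\xi_n(z)$.

Declare some pairs $(v,k)$ *marked*. At trial $n$ put $\alpha_i:=1$ if $(v(z_i),k_i)$ is marked and $\xi_n(z_i)=k_i$, and $\alpha_i:=0$ otherwise. Write
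$$\pi^k:=\mathbf E\,r_v(k),\qquad \mu^k:=\mathbf E\bigl[r_v(k);\ (v,k)\text{ marked}\bigr],\qquad \nu^k:=\mathbf E\bigl[r_v(k)^2;\ (v,k)\text{ marked}\bigr].$$

**Proposition 1** *Let $\pi^k>0$ and $\delta_k=\delta$. Suppose that $\nu^k=\delta\pi^k$, or that $\nu^k\le\delta\pi^k$ and $\mu^k=\pi^k$. Then $\operatorname{Num}^k_N/N\to\pi^k$ and $\operatorname{Err}^k_N/N\to\mu^k$ almost surely.*

*Proof.* The first limit is the strong law of large numbers. At trial $n$, the number of $i<n$ with $k_i=k$ and $\alpha_i=1$ is binomial with parameters $n-1$ and $\nu^k$. By Hoeffding's inequality and the Borel–Cantelli lemma, the fraction $\rho_n$ of strange examples in type $k$ tends to $\nu^k/\pi^k$ almost surely.

Let $k_n=k$. If $(v(z_n),k)$ is marked, then $p_n=\tau_n\rho_n$, and an error occurs unless $\tau_n>1-o(1)$. Such trials have frequency $\mu^k$. If it is unmarked, then $p_n=\rho_n+\tau_n(1-\rho_n)$. Under the first hypothesis an error then requires $\tau_n\le o(1)$. Under the second, such trials have probability zero. ∎

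*Attainment in Theorem 1.* Write $G=G(\delta,\pi)$, $a:=\pi(1-G)$ and $\epsilon:=\pi G/(1-a)$. Take two types. With probability $a$ let $r_v(k)=1$, unmarked. With probability $1-a$ let $r_v(k)=\epsilon$, marked. Then $\pi^k=\pi$, $\mu^k=\pi G$ and $\nu^k=\pi G\epsilon$.

If $\delta\le\pi$, then
$$G(G-\delta)=\delta(1-\pi)/\pi,\tag{3}$$
which gives $\epsilon=\delta/G$ and $\nu^k=\delta\pi$. If $\delta>\pi$, then $G=1$, $\mu^k=\pi$ and $\nu^k=\pi^2<\delta\pi$. Proposition 1 applies in both cases.

*Attainment in Theorem 2.* With probability $a$ let $r_v$ be uniform on $K$, with all types marked. With probability $1-a$ choose a "home" type uniformly. Give it probability $1-\epsilon$ and leave it unmarked; give each other type probability $\epsilon/(m-1)$ and mark it. For every $k$,
$$\pi^k=\frac1m,\qquad m\mu^k=a+(1-a)\epsilon,\qquad m\nu^k=\frac am+(1-a)\frac{\epsilon^2}{m-1}.$$

- For $\delta\le\delta_*$ take $a=0$ and $\epsilon=\sqrt{(m-1)\delta}$.
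- For $\delta_*\le\delta\le1/m$ take $\epsilon=\sqrt{(m-1)\delta_*}=1-m^{-1/2}$, and choose $a$ so that $a/m+(1-a)\delta_*=\delta$.
- For $\delta\ge1/m$ take $a=1$.

In each case Proposition 1 gives $\operatorname{Err}_N/N\to a+(1-a)\epsilon=F_m(\delta)$.

*Attainment in Corollary 1.* Take the last construction with $m=C$, fix $k$, and draw $z_n$ from $P(\cdot\mid\xi_n=k)$. This distribution has density at most $C$, and all examples now have type $k$. An old example is strange with probability $m\nu^k$, and the new one with probability $m\mu^k=F_C(\delta)$. The proof of Proposition 1 applies again.

## 6 Conclusion

For long-run calibration on types of positive frequency, rectangles can be replaced by almost rectangles, and Theorem 3 shows that no wider class of taxonomies keeps even the overall error frequency at its nominal level. For other taxonomies fixed in advance, the guarantee degrades from $\delta$ to order $\sqrt\delta$ at worst.

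Two points remain open. We have located the largest possible *upper* limit of the error frequency only between $F_m(\delta)$ and $\sqrt{m\delta}$, and similarly within a type. Also, the estimate (6) behind our $o(N)$ terms is crude, and we do not know the best rate.

## A Appendix: Proof of Theorem 4

Fix the type $k$. Write $\delta:=\delta_k$, $\beta_n:=\beta_n(\delta)$ and $I_n:=\mathbf 1\{k_n=k\}$. Trials with $\pi_n=0$ contribute nothing and are omitted from all sums. For the others put $P_n:=q_nP/\pi_n$, and write $P_ng$ for $\int g\,dP_n$. In the lemmas and in (6), the constants in $O(\cdot)$ depend only on $C$.

If $\Pi_n$ is bounded, both sides in Theorem 4 are $o(N)$ almost surely. So we assume $\Pi_n\to\infty$, and then $\operatorname{Num}_n/\Pi_n\to1$ almost surely.

We will repeatedly use the fact that numbers $u_n\in[0,c]$ satisfy
$$\sum_nu_n\mathbf 1\{u_1+\dots+u_{n-1}\le t\}\le t+c.\tag{4}$$

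### A.1 A multiset hides its newest element

In this subsection $J\subseteq\{1,\dots,N\}$ is fixed, and the $z_i$, $i\in J$, are independent with distributions $P_i$. For a multiset $B$, we write $B+z$ for the result of adding $z$ to it. The proof of the first lemma combines the classical Hoeffding–Hájek projection with a counting step similar to the coverability argument in [13].

**Lemma 1** *There are numbers $\eta_n\ge0$, $n\in J$, with $\sum_n\eta_n=O(N^{3/4})$ and the following property. Let $n\in J$, and let $J'\subseteq J\setminus\{n\}$ contain all but at most one of the elements of $J$ below $n$. Let $B$ be the multiset of the $z_j$, $j\in J'$. Then, for every measurable $[0,1]$-valued function $\Phi$ of multisets, $g(z):=\mathbf E\,\Phi(B+z)$ satisfies*
$$\int|g-P_ng|\,q_n\,dP\le\eta_n .$$

*Proof.* For $i\in J'$ let $B_{-i}$ be $B$ without $z_i$, and put $\Phi_i(z,w):=\mathbf E\,\Phi(B_{-i}+w+z)$. For fixed $z$, the variables $\Phi_i(z,z_i)-g(z)$ are the projections of $\Phi(B+z)-g(z)$ onto mutually orthogonal subspaces, namely the centered functions of $z_i$. Hence
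$$\sum_{i\in J'}\int\bigl(\Phi_i(z,w)-g(z)\bigr)^2P_i(dw)\le\operatorname{Var}\Phi(B+z)\le\tfrac14 .$$
Since $\Phi_i$ is symmetric,
$$\int\bigl(\Phi_i(z,w)-g(z)\bigr)P_i(dz)=g(w)-P_ig .$$
Jensen's inequality and $\pi_iP_i\le CP$ now give
$$\pi_i\operatorname{Var}_{P_i}g\le C\iint\bigl(\Phi_i(z,w)-g(z)\bigr)^2P_i(dw)\,P(dz).$$
The right-hand sides sum over $J'$ to at most $C/4$. The possible missing index has variance at most $1/4$, and $\pi_i\le1\le C$. Therefore
$$\sum_{i\in J,\,i<n}\pi_i^2\operatorname{Var}_{P_i}g\le C/2.\tag{5}$$

On $\mathbf Z^2$ define
$$a_i(z,w):=q_i(z)q_i(w),\qquad D_n:=\sum_{i\in J,\,i<n}a_i,\qquad b(z,w):=\tfrac12\bigl(g(z)-g(w)\bigr)^2 .$$
Then $\int a_ib\,dP^2=\pi_i^2\operatorname{Var}_{P_i}g$, so (5) says that $\int D_nb\,dP^2\le C/2$. Split $\int a_nb\,dP^2$ according to whether $D_n\le\sqrt N$. Since $a_n\le C^2$ and $b\le1$,
$$\pi_n^2\operatorname{Var}_{P_n}g\le\int a_n\mathbf 1\{D_n\le\sqrt N\}\,dP^2+\frac{C^3}{2\sqrt N}=:\eta_n^2 .$$
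The number $\eta_n$ does not depend on $J'$ or $\Phi$. By (4), $\sum_n\eta_n^2=O(\sqrt N)$. Both claims now follow from the Cauchy–Schwarz inequality. ∎

The next lemma exchanges the new example with an old one. Let $B_n$ be the multiset of the $z_j$ with $j\in J$, $j\le n$.

**Lemma 2** *Let $i<n$ belong to $J$. Let $\psi(B,w)\in[0,1]$ be measurable, and put $f(w):=\mathbf E\,\psi(B_{n-1}+w,w)$. If $h$ is measurable and $0\le h\le\gamma q_n$ for a constant $\gamma$, then*
$$\left|\int fh\,dP_i-\mathbf E\,h(z_i)\psi(B_n,z_i)\right|\le\frac{\gamma C}{\pi_i}(\eta_i+\eta_n).$$

*Proof.* Let $B$ be the multiset indexed by $J':=\{j\in J:j<n,\ j\ne i\}$, and put $g_w(z):=\mathbf E\,\psi(B+z+w,w)$. Then
$$f(w)=P_ig_w,\qquad \mathbf E[\psi(B_n,z_i)\mid z_i=w]=P_ng_w .$$
For each $w$, Lemma 1 applies to $g_w$ both with the index $i$ and with the index $n$. Put $\rho:=\int q_iq_n\,dP$. Then
$$\rho\,|P_ig_w-P_ng_w|\le\int q_iq_n\bigl(|g_w-P_ig_w|+|g_w-P_ng_w|\bigr)dP\le C(\eta_i+\eta_n).$$
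The difference to be bounded is $\int h(w)(P_ig_w-P_ng_w)P_i(dw)$, and $\int h\,dP_i\le\gamma\rho/\pi_i$. The lemma follows; if $\rho=0$, the difference is zero. ∎

### A.2 Proof of (i)

*Splitting the error.* Let $\lambda_n$ attain the minimum in (2). Put $s_n:=\min(1,\lambda_nS_n/q_n)$ where $q_n>0$, and $s_n:=0$ elsewhere. Define
$$X_n:=I_ne_ns_n(z_n),\qquad c_n:=I_n\lambda_n\delta\operatorname{Num}_n/\pi_n .$$
Then $I_ne_n\le I_n(1-s_n(z_n))+X_n$.

The variables $I_n(1-s_n(z_n))$ are independent, lie in $[0,1]$, and have means $\int(q_n-\lambda_nS_n)^+dP$. The variables $I_n\lambda_n\delta\Pi_n/\pi_n$ are independent and have means $\lambda_n\delta\Pi_n$. They also lie in $[0,1]$, because $\lambda_n\delta\Pi_n\le\beta_n\le\pi_n$. By the strong law and $\operatorname{Num}_n/\Pi_n\to1$,
$$\sum_{n\le N}\bigl(I_n(1-s_n(z_n))+c_n\bigr)=\sum_{n\le N}\beta_n+o(N)\quad\text{a.s.}$$
It remains to show that $\sum_{n\le N}(X_n-c_n)\le o(N)$ almost surely.

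*Reversing time.* This step follows [10] and [12]. Let $W$ consist of the whole sequence of types and all the $z_i$ with $k_i\ne k$. Given $W$, the examples of type $k$ are independent with distributions $P_i$. Let $B_n$ be the multiset of those with $i\le n$.

Let $\mathcal F_n$ be generated by $W$, $B_n$ and $(z_j,\tau_j)_{j>n}$, and put $Y_n:=\mathbf E[X_n\mid\mathcal F_n]$. The $\mathcal F_n$ decrease, and $X_n$ is $\mathcal F_{n-1}$-measurable. So $X_n-Y_n$, $n=N,\dots,1$, are bounded martingale differences. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, their sum is $o(N)$ almost surely. Given $W$, the later trials are independent of the first $n$, so $Y_n$ is a function of $W$ and $B_n$.

We will prove that
$$\mathbf E\sum_{n\le N}(Y_n-c_n)^+=O(N^{19/20}).\tag{6}$$
This is enough. By Markov's inequality and the Borel–Cantelli lemma, the sum in (6) is almost surely $o(N)$ along the powers of 2. It is nondecreasing in $N$, so it is $o(N)$ along all $N$.

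*Proof of (6).* Put $\theta:=N^{-1/20}$. Since $Y_n\le I_n$, the trials with $\pi_n<\theta$ contribute at most $\theta N$.

Consider $n\le N$ with $\pi_n\ge\theta$, and condition on a value of $W$ with $I_n=1$. We use §A.1 with $J:=\{i\le N:I_i=1\}$. Let $\varphi(B,w)$ be the probability over $\tau_n$ that $p_n\le\delta$ when $B_n=B$ and $z_n=w$. The p-value of a uniformly chosen element of $B$ is uniform on $[0,1]$, so
$$\sum_{i\in J,\,i\le n}\varphi(B_n,z_i)=\delta\operatorname{Num}_n.\tag{7}$$

The event $Q:=\{Y_n>c_n\}$ is now determined by $B_n$. Let $\psi:=\varphi\mathbf 1_Q$, let $f$ be as in Lemma 2, and put
$$h:=\min(L_n,\lambda_n)\mathbf 1\{S_n>\theta N\},\qquad T_n:=\sum_{i<n:\ \pi_i\ge\theta^2}\frac{I_iq_i}{\pi_i}.$$
Note that $h\le\lambda_n$ and $h\le q_n/(\theta N)\le C/(\theta N)$. We have
$$\pi_n\mathbf E[X_n\mathbf 1_Q\mid W]=\int f\min(q_n,\lambda_nS_n)\,dP\le R_n+\int fhT_n\,dP,$$
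where
$$R_n:=\int q_n\mathbf 1\{S_n\le\theta N\}\,dP+\frac C{\theta N}\int|S_n-T_n|\,dP .$$

The integral $\int fhT_n\,dP$ is the sum of $\int fh\,dP_i$ over the $i\in J$ with $i<n$ and $\pi_i\ge\theta^2$. Apply Lemma 2 with $\gamma=1/(\theta N)$ to each term, and then use $h\le\lambda_n$ and (7):
$$\int fhT_n\,dP\le\lambda_n\delta\operatorname{Num}_n\Pr(Q\mid W)+\frac C{\theta^3N}\sum_{i\in J,\,i<n}(\eta_i+\eta_n).$$
The first term on the right equals $\pi_nc_n\Pr(Q\mid W)$. Also,
$$\mathbf E[(Y_n-c_n)^+\mid W]=\mathbf E[X_n\mathbf 1_Q\mid W]-c_n\Pr(Q\mid W).$$
So, whatever the value of $I_n$,
$$\mathbf E[(Y_n-c_n)^+\mid W]\le\frac{I_nR_n}{\pi_n}+\frac{CI_n}{\theta^4N}\sum_{i\in J,\,i<n}(\eta_i+\eta_n).\tag{8}$$

By Lemma 1, the second terms in (8) sum over $n$ to $O(\theta^{-4}N^{3/4})=O(N^{19/20})$.

The variable $R_n$ depends only on $I_1,\dots,I_{n-1}$, so the first term in (8) has mean $\mathbf ER_n$. The function $S_n-\mathbf ET_n$ is nonnegative, with integral at most $1+\theta^2N$. Moreover,
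$$\int\operatorname{Var}T_n\,dP\le\sum_{i<n}\frac1{\pi_i}\int q_i^2\,dP\le CN .$$
Hence $\mathbf E\int|S_n-T_n|\,dP\le1+\theta^2N+\sqrt{CN}$. Together with (4), this gives
$$\sum_{n\le N}\mathbf ER_n\le\theta N+C+\frac C\theta\bigl(1+\theta^2N+\sqrt{CN}\bigr)=O(N^{19/20}).$$
This proves (6), and hence (i).

### A.3 Proof of (ii)

Put
$$u_n(w):=\mathbf 1\{L_n(w)>L_n(z_n)\}+\tau_n\mathbf 1\{L_n(w)=L_n(z_n)\},\qquad p_n^*:=\frac1{\Pi_n}\int u_nS_n\,dP .$$
When $I_n=1$ we have $p_n=\sum_{i\le n}I_iu_n(z_i)/\operatorname{Num}_n$. Apply Hoeffding's inequality given $(k_n,z_n,\tau_n)$, and then the Borel–Cantelli lemma. Almost surely, the numerator is $\Pi_np_n^*+O(n^{3/5})$ and the denominator is $\Pi_n+O(n^{3/5})$.

So $p_n-p_n^*\to0$ along the trials of type $k$ with $\Pi_n>n^{2/3}$. By (4) and $\beta_n\le\pi_n$, the trials with $\Pi_n\le n^{2/3}$ contribute at most $N^{2/3}+1$ to $\sum_{n\le N}\beta_n$.

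Fix $c\in(0,1)$. Rejecting when $p_n^*\le c\delta$ is the Neyman–Pearson test of size $c\delta$. Therefore
$$\Pr(I_n=1,\ p_n^*\le c\delta)=\beta_n(c\delta)\ge c\beta_n(\delta),$$
where the inequality follows by multiplying $f$ by $c$ in (2). These events are independent for different $n$. The strong law gives $\operatorname{Err}^k_N\ge c\sum_{n\le N}\beta_n-o(N)$ almost surely. Let $c\uparrow1$ along a sequence and use (i). ∎

## B Appendix: Proofs of Theorems 1–3 and Corollary 1

Attainment was proved in §5. By Theorem 4(i), the upper bounds reduce to bounds on the sums of the $\beta_n$. In Theorem 1, the hypothesis and the strong law give $\Pi_n/n\to\pi$.

### B.1 Upper limits

Let $f_n$ attain the maximum in (2). Pointwise,
$$\Bigl(\sum_{n\le N}f_nq_n\Bigr)^2\le2\sum_{n\le N}f_nq_n\sum_{i\le n}f_iq_i\le2C\sum_{n\le N}f_nS_n .$$
Integrating and using Jensen's inequality, we obtain
$$\sum_{n\le N}\beta_n\le\Bigl(2C\delta\sum_{n\le N}\Pi_n\Bigr)^{1/2}.\tag{9}$$
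In Theorem 1 the right-hand side is $(\sqrt{\delta\pi}+o(1))N$. In Corollary 1 it is $\sqrt{C\delta N(N+1)}$. For Theorem 2, sum (9) over the types. Since $\sum_k\Pi^k_n=n$, the Cauchy–Schwarz inequality bounds the total by $\sqrt{m\delta N(N+1)}$. This proves the three bounds on upper limits.

### B.2 Lower limits

From now on $q_n\in\{0,1\}$. Let $r_n:=S_n/n$, so that $r_n(z)$ is the fraction of the first $n$ trials at which $z$ would receive type $k$. Fix $\lambda>0$. Using the multiplier $\lambda/n$ in (2),
$$\beta_n\le\int\bigl(\lambda\delta r_n+q_n(1-\lambda r_n)^+\bigr)dP .$$

Let $H(r):=\int_0^r(1-\lambda t)^+dt$. For $n\ge2$ we have $r_n-r_{n-1}=(q_n-r_n)/(n-1)$. Since $H'$ is Lipschitz,
$$H(r_n)-H(r_{n-1})=\frac{(q_n-r_n)(1-\lambda r_n)^+}{n}+O(n^{-2}),$$
with a constant depending only on $\lambda$. The left-hand sides telescope, so
$$\sum_{n\le N}\frac{\beta_n}n\le\sum_{n\le N}\frac1n\int\bigl(\lambda\delta r_n+r_n(1-\lambda r_n)^+\bigr)dP+O(1).\tag{10}$$
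Summation by parts shows that every bounded sequence $b_n$ satisfies
$$\liminf_N\frac1N\sum_{n\le N}b_n\le\liminf_N\frac1{\ln N}\sum_{n\le N}\frac{b_n}n.\tag{11}$$

*Theorem 1.* We may assume $\delta\le\pi$, since otherwise $G=1$. Put $\epsilon:=\delta/G\in(0,1]$ and $\lambda:=1/(\epsilon(2-\epsilon))$. The identity
$$\lambda\epsilon^2(1-r)-r(1-\lambda r)=\lambda(r-\epsilon)^2$$
shows that $r(1-\lambda r)^+\le\lambda\epsilon^2(1-r)$ on $[0,1]$. We have $\int r_n\,dP\to\pi$, and (3) can be rewritten as $\epsilon^2(1-\pi)=\delta\pi(1-\epsilon)$. By (10) and (11),
$$\liminf_N\frac1N\sum_{n\le N}\beta_n\le\lambda\delta\pi+\lambda\epsilon^2(1-\pi)=\lambda\delta\pi(2-\epsilon)=\pi G .$$
Dividing by $\pi$ completes the proof. ∎

*Theorem 2.* For every probability vector $(r^k)_{k\in K}$,
$$\sum_kr^k(1-\lambda r^k)^+\le\max\left\{1-\frac\lambda m,\ \frac{m-1}{4\lambda}\right\}.$$
Indeed, if all $m$ terms are positive, the sum is $1-\lambda\sum_k(r^k)^2\le1-\lambda/m$. Otherwise there are at most $m-1$ positive terms, each at most $1/(4\lambda)$.

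The two expressions in the maximum are equal at $\lambda_*:=(m+\sqrt m)/2$, and the second is the larger for $\lambda>\lambda_*$. Sum (10) over the types and use (11). For every $\lambda\ge\lambda_*$,
$$\liminf_N\frac1N\sum_{n\le N}\sum_k\beta^k_n\le\lambda\delta+\frac{m-1}{4\lambda}.$$
For $\delta\le\delta_*$ take $\lambda=\frac12\sqrt{(m-1)/\delta}\ge\lambda_*$. For $\delta_*\le\delta\le1/m$ take $\lambda=\lambda_*$. In both cases the right-hand side is $F_m(\delta)$. For $\delta\ge1/m$ there is nothing to prove. ∎

### B.3 Proof of Theorem 3

Fix a type and put
$$\Delta_n:=\int|q_n-\pi_nS_n/\Pi_n|\,dP,$$
with $\Delta_n:=0$ if $\pi_n=0$. For $\delta\in(0,1)$ and $c:=\min(\delta,1-\delta)$,
$$c\Delta_n/2\le\beta_n(\delta)-\delta\pi_n\le\Delta_n/2.\tag{12}$$
The upper bound holds because the positive part of $q_n-\pi_nS_n/\Pi_n$ has integral $\Delta_n/2$. For the lower bound, let $R$ be the set where this function is positive, and take $f:=\delta+c\bigl(\mathbf 1_R-\int_RS_n\,dP/\Pi_n\bigr)$ in (2).

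Define
$$d_n(z,z'):=q_n(z)S_n(z')-q_n(z')S_n(z)=\sum_{i<n}\bigl(q_n(z)q_i(z')-q_n(z')q_i(z)\bigr).$$
The $i$th summand is $\pm1$ if the pair $i<n$ is bad, and $0$ otherwise. Also,
$$\Pi_n\Delta_n=\int\left|\int d_n(z,z')\,P(dz')\right|P(dz).\tag{13}$$

*(a) implies (b).* By (a), $N^{-2}\sum_{n\le N}|d_n|\to0$ pointwise, and this quantity is at most 1. Dominated convergence and (13) give $\sum_{n\le N}\Pi_n\Delta_n=o(N^2)$. Since $\Delta_n\le2\pi_n$, (4) shows that, for each fixed $\theta>0$,
$$\sum_{n\le N}\Delta_n\le2(\theta N+1)+\frac1{\theta N}\sum_{n\le N}\Pi_n\Delta_n .$$
So $\sum_{n\le N}\Delta_n=o(N)$. By (12), Theorem 4(i) and the strong law,
$$\operatorname{Err}^k_N\le\delta_k\operatorname{Num}^k_N+o(N)\quad\text{a.s.}$$

For the opposite inequality, replace $\alpha_i$ by $-\alpha_i$, $\tau_n$ by $1-\tau_n$ and $\delta_k$ by $1-\delta_k$. The new MCM has p-values $1-p_n$, so it errs whenever the original one is right. Applying the last inequality to it gives $\operatorname{Num}^k_N-\operatorname{Err}^k_N\le(1-\delta_k)\operatorname{Num}^k_N+o(N)$.

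*(b) implies (c).* Sum over the types.

*(c) implies (a).* Let $P$ be uniform on $\{z,z'\}$, and apply (c) to the MCM of Theorem 4(ii). Since $\sum_k\pi^k_n=1$, the lower bound in (12) gives $\sum_{n\le N}\Delta_n=o(N)$ for every type. For this $P$, (13) reads $\Pi_n\Delta_n=|d_n|/2$, where $d_n:=d_n(z,z')$. Hence $\sum_{n\le N}|d_n|=o(N^2)$.

Call $(q_i(z),q_i(z'))$ the *pattern* of trial $i$. Let $u_n$, $v_n$ and $w_n$ count the trials $i\le n$ with patterns $(1,0)$, $(0,1)$ and $(1,1)$, respectively. A pair of trials is bad exactly when their patterns are nonzero and different. The number of bad pairs ending at $n$ is therefore

- $v_n+w_n=|d_n|$ if trial $n$ has pattern $(1,0)$;
- $u_n+w_n=|d_n|$ if it has pattern $(0,1)$;
- $u_n+v_n=|d_n|+2\min(u_n,v_n)$ if it has pattern $(1,1)$.

The first two cases count every pair with patterns $(1,0)$ and $(0,1)$. So $u_Nv_N\le\sum_{n\le N}|d_n|=o(N^2)$, and $\min(u_N,v_N)=o(N)$. The total number of bad pairs is at most
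$$\sum_{n\le N}|d_n|+2N\min(u_N,v_N)=o(N^2).\qquad∎$$
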